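# A short proof that the optimized Bonferroni approximation is exact under separable ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimized Bonferroni approximation replaces a distributionally robust joint chance constraint by single chance constraints whose risk levels are variables with sum at most $\epsilon\in(0,1)$. Xie, Ahmed and Jiang proved that it is exact under separable ambiguity: each inequality has its own uncertain parameters and its own family of marginal distributions, and every dependence among them is allowed. Their proof invokes Rüschendorf's theorem on the sharpness of the Fréchet bounds. We give a self-contained proof that consists of writing down one mixture of product measures and computing its marginals. Scaling down the violation probabilities beforehand removes the need for a worst-case coupling and for any case distinction. The same mixture shows that exactness persists when the separable ambiguity set is restricted to joint distributions with density at most $1/(1-\epsilon)$ relative to the product of their marginals. This constant cannot be lowered in general.

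**Mathematics Subject Classification** 90C15 · 90C47 · 60E15

## 1 Introduction

### 1.1 Setting

Consider the distributionally robust joint chance constrained program

$$\min\{c^\top x : x\in S\cap Z\},$$

in which $S\subseteq\mathbb R^n$ collects the deterministic constraints and

$$Z:=\Big\{x\in\mathbb R^n:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\big\{\xi: a_i(x)^\top\xi_i\le b_i(x),\ \forall i\in[I]\big\}\ge 1-\epsilon\Big\}.\tag{1}$$

Here $[I]=\{1,\dots,I\}$, the maps $a_i$ and $b_i$ are affine, and $\epsilon\in(0,1)$. The ambiguity set $\mathcal P$ is a nonempty family of probability distributions on a closed convex set $\Xi\subseteq\mathbb R^m$. The subvector $\xi_i$ lists the coordinates of $\xi$ that enter inequality $i$. We write $\Xi_i$ for its range, and $\mathcal D_i$ for the set of its distributions as $\mathbb P$ runs through $\mathcal P$.

The *optimized Bonferroni approximation* shares the risk $\epsilon$ among the inequalities:

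$$Z_B:=\Big\{x\in\mathbb R^n:\ \exists s\in\mathbb R^I_+,\ \sum_{i\in[I]}s_i\le\epsilon,\ \ \inf_{\mathbb P_i\in\mathcal D_i}\mathbb P_i\big\{\xi_i: a_i(x)^\top\xi_i\le b_i(x)\big\}\ge 1-s_i,\ \forall i\in[I]\Big\}.\tag{2}$$

The main theorem of Xie, Ahmed and Jiang [13, Theorem 3] states that $Z=Z_B$ under the following separability assumption.

**(A1)** $\Xi=\prod_{i\in[I]}\Xi_i$, and a probability distribution on $\Xi$ belongs to $\mathcal P$ exactly when its $i$-th marginal belongs to $\mathcal D_i$ for every $i\in[I]$.

The families $\mathcal D_i$ are arbitrary. They need not be convex or closed, and the infima in (1) and (2) need not be attained.

### 1.2 Related literature

Nemirovski and Shapiro [8] raised the question of optimizing the risk levels $s_i$. Besides exactness, the paper [13] establishes hardness and convexity results for $Z_B$, which we do not revisit. Its exactness proof fixes the marginals $\mathbb P_i$ and applies the identity

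$$\inf\Big\{\mathbb P\Big(\prod_{i\in[I]}E_i\Big):\ \mathbb P\text{ has marginals }\mathbb P_1,\dots,\mathbb P_I\Big\}=\max\Big\{0,\ \sum_{i\in[I]}\mathbb P_i(E_i)-(I-1)\Big\}.\tag{3}$$

This identity carries the difficulty. Rüschendorf [11, Theorem 6] obtained it for Borel subsets $E_i$ of Polish spaces, using duality for marginal problems.

Sharpness of the union bound for events with prescribed probabilities goes back to Fréchet [3]; see also Hailperin [4]. Explicit constructions are known for maxima of random variables [5], for copulas [7, Theorem 2.10.13], and for $k$-out-of-$n$ events [12]. The shortest route to (3) that we know is the folklore wrap-around construction, which lays the events end to end on a circle. A recent account for nonnegative random variables is given by Mohammed [6, Lemma 3.1 and Theorem 3.2]. We compare it with our proof in Sect. 2.3.

The ingredients of our proof are classical. When event probabilities sum to at most one, the events can be made mutually exclusive, as in Dhaene and Denuit [2]. Caserta et al. [1, Proposition EC.1] use this to show that a linear risk budget is tight under mean and variance information. Removing a submeasure and renormalizing the remainder is the splitting device of coupling theory (see, e.g., [9]). Lowering probabilities to reduce a sum above one to an easier case also appears in the proof of [10, Theorem 2.2], for pairwise independent events.

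### 1.3 Contributions

To show that $x\notin Z$, one does not need a worst-case distribution. Any admissible distribution with violation probability above $\epsilon$ will do. As $\epsilon<1$, it therefore suffices to control an amount of violation mass smaller than one. We use this observation twice.

1. We prove that $Z=Z_B$ under Assumption (A1), using only the union bound and finite products of measures (Theorem 1).
2. We show that the same construction needs only those couplings of the marginals whose density relative to the independent coupling is at most $1/(1-\epsilon)$. No smaller constant works for all instances (Theorem 2).

## 2 Exactness of the optimized Bonferroni approximation

In this section we express $Z$ and $Z_B$ through violation events, prove the exactness theorem, and compare the proof with earlier ones.

### 2.1 Violation events

Fix $x\in\mathbb R^n$ and let

$$V_i:=\{\xi_i\in\Xi_i: a_i(x)^\top\xi_i>b_i(x)\},\qquad V:=\{\xi\in\Xi:\xi_i\in V_i\text{ for some }i\in[I]\}.$$

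Taking complements in (1) and (2), and choosing each $s_i$ as small as possible, gives

$$x\in Z\iff\sup_{\mathbb P\in\mathcal P}\mathbb P(V)\le\epsilon,\qquad\quad x\in Z_B\iff\sum_{i\in[I]}\ \sup_{\mathbb P_i\in\mathcal D_i}\mathbb P_i(V_i)\le\epsilon.\tag{4}$$

### 2.2 The exactness theorem

**Theorem 1** ([13, Theorem 3]) *If $\epsilon\in(0,1)$ and Assumption (A1) holds, then $Z=Z_B$.*

*Proof* By (4) and the union bound, $Z_B\subseteq Z$.

Let $x\notin Z_B$. By (4), there are $\mathbb P_i\in\mathcal D_i$ with $\sum_i\mathbb P_i(V_i)>\epsilon$. Choose $\lambda\in(0,1)$ so that the numbers $t_i:=\lambda\mathbb P_i(V_i)$ have sum $t\in(\epsilon,1)$. The measure $\nu_i:=\lambda\mathbb P_i(\,\cdot\cap V_i)$ is at most $\mathbb P_i$ and has mass $t_i<1$, so $\mathbb Q_i:=(\mathbb P_i-\nu_i)/(1-t_i)$ is a probability measure. Define

$$\mathbb P:=(1-t)\,\mathbb Q_1\otimes\cdots\otimes\mathbb Q_I+\sum_{i\in[I]}\mathbb Q_1\otimes\cdots\otimes\mathbb Q_{i-1}\otimes\nu_i\otimes\mathbb Q_{i+1}\otimes\cdots\otimes\mathbb Q_I.\tag{5}$$

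This is a nonnegative measure, and its $k$-th marginal is

$$\nu_k+\Big(1-t+\sum_{i\ne k}t_i\Big)\mathbb Q_k=\nu_k+(1-t_k)\mathbb Q_k=\mathbb P_k .$$

Hence $\mathbb P$ is a probability measure, and $\mathbb P\in\mathcal P$ by (A1). The $i$-th term of the sum in (5) has mass $t_i$ and is concentrated on $\{\xi:\xi_i\in V_i\}\subseteq V$. Thus $\mathbb P(V)\ge t>\epsilon$, and $x\notin Z$. $\square$

In words, (5) draws the blocks $\xi_i$ independently from the $\mathbb Q_i$, and then overwrites at most one of them by a violating value. Block $i$ is the one overwritten with probability $t_i$.

**Remark 1** Neither the topology of $\Xi_i$ nor the form of the inequalities was used. The theorem and its proof hold for arbitrary measurable spaces $\Xi_i$ and arbitrary measurable violation sets $V_i=V_i(x)$, with the product $\sigma$-algebra on $\Xi$.

**Remark 2** The proof in [13] also evaluates the worst-case probability under (A1):

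$$\sup_{\mathbb P\in\mathcal P}\mathbb P(V)=\min\Big\{1,\ \sum_{i\in[I]}\sup_{\mathbb P_i\in\mathcal D_i}\mathbb P_i(V_i)\Big\}.\tag{6}$$

This formula follows from Theorem 1. Both sides lie in $[0,1]$, and by (4) they are at most $\epsilon$ for the same values of $\epsilon\in(0,1)$, so they are equal. Taking $\mathcal D_i=\{\mathbb P_i\}$ and $V_i=\Xi_i\setminus E_i$, as Remark 1 permits, gives (3) on arbitrary measurable spaces. The identity imported in [13] is thus a consequence of the proof above.

### 2.3 Comparison of proofs

The proof in [13] separates the choice of marginals from the choice of a coupling, solves the coupling problem by citing (3), removes the truncation at zero, and then optimizes the marginals. Formula (5) replaces this chain together with the duality theory behind (3).

A closer competitor results from proving (3) by the wrap-around construction. With $p_i:=\mathbb P_i(V_i)$, that argument has three steps.

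- (a) Place consecutive arcs of lengths $p_i$ on a circle of circumference one. Check that they are disjoint when $\sum_i p_i\le1$ and cover the circle otherwise.
- (b) Pick a uniform point on the circle. Draw $\xi_i$ from $\mathbb P_i(\cdot\mid V_i)$ if the point lies in arc $i$, and from $\mathbb P_i(\cdot\mid\Xi_i\setminus V_i)$ otherwise, with a convention for $p_i\in\{0,1\}$. Check the marginals.
- (c) Conclude that the violation probability is $\min\{1,\sum_ip_i\}$, and remove the truncation using $\epsilon<1$.

When $\sum_ip_i<1$ and the draws in (b) are conditionally independent, this coupling is (5) with $\lambda=1$. Our simplification is that, after scaling by $\lambda$, this easy case is the only one needed. Step (a), with its auxiliary space and its two regimes, disappears, and no truncation arises. The two conditional laws in (b) become one subtraction with a denominator that is always positive, so $p_i\in\{0,1\}$ needs no attention. What remains is the one-line check of the marginals.

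The saving over the wrap-around argument, which is already elementary, is naturally smaller than the saving over the duality argument. The wrap-around construction also shows that the infimum in (3) is attained, a fact that is no part of Theorem 1 and that we do not prove.

## 3 Extension: ambiguity set with bounded dependence

Assumption (A1) admits every dependence among the blocks, but the mixture (5) uses little of this freedom. In this section we fix $K\ge1$ and work under a weaker assumption.

**(A2)** $\Xi=\prod_{i\in[I]}\Xi_i$, and $\mathcal P$ contains every probability distribution $\mathbb P$ whose marginals satisfy $\mathbb P_i\in\mathcal D_i$ for all $i\in[I]$ and

$$\mathbb P\le K\,\mathbb P_1\otimes\cdots\otimes\mathbb P_I.\tag{7}$$

Inequality (7) says that $\mathbb P$ has density at most $K$ relative to the product of its marginals. For $K=1$ it means independence. The next result determines the values of $K$ that guarantee exactness.

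**Theorem 2** *Let $\epsilon\in(0,1)$.*

*(i) If Assumption (A2) holds with $K\ge1/(1-\epsilon)$, then $Z=Z_B$.*

*(ii) If $1\le K<1/(1-\epsilon)$, then some instance with $I=2$ satisfies Assumption (A2) and has $Z\ne Z_B$.*

*Proof* (i) Follow the proof of Theorem 1. Assumption (A1) was needed there only to conclude that $\mathbb P\in\mathcal P$, so it suffices to choose $\lambda$ such that (5) satisfies (7).

Let $p_i:=\mathbb P_i(V_i)$, $p:=\sum_ip_i>\epsilon$ and $J:=\{i:p_i>0\}$. As $\lambda$ decreases to $\epsilon/p$, the sum $t$ decreases to $\epsilon$, and $t-t_i$ tends to $\epsilon(1-p_i/p)<\epsilon$ for each $i\in J$. We may therefore choose $\lambda\in(0,1)$ with $t\in(\epsilon,1)$ and $t-t_i\le\epsilon$ for all $i\in J$.

Write (5) as $\mathbb P=(1-t)\mathbb Q+\sum_{i\in J}M_i$, where $\mathbb Q:=\mathbb Q_1\otimes\cdots\otimes\mathbb Q_I$ and $M_i$ is the term containing $\nu_i$. The terms with $i\notin J$ are zero. Expand the product of the measures $\mathbb P_j=(1-t_j)\mathbb Q_j+\nu_j$ and discard the terms with two or more factors $\nu_j$. This gives

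$$\begin{aligned}\mathbb P_1\otimes\cdots\otimes\mathbb P_I&\ge\prod_{j\in[I]}(1-t_j)\,\mathbb Q+\sum_{i\in J}\prod_{j\ne i}(1-t_j)\,M_i\\&\ge(1-t)\,\mathbb Q+\sum_{i\in J}(1-t+t_i)\,M_i\ \ge\ (1-\epsilon)\,\mathbb P,\end{aligned}$$

where the second inequality uses $\prod_j(1-u_j)\ge1-\sum_ju_j$ for $u_j\in[0,1]$, and the third uses $t-t_i\le\epsilon$. Hence (7) holds.

(ii) Since $K(1-\epsilon)<1$, there is $p_1\in(0,\epsilon)$ with $\theta:=K(1-p_1)<1$. Put $p_2:=(\epsilon-p_1)/\theta$. Then $p_2\in(0,1)$, because $\theta\ge1-p_1>\epsilon-p_1>0$.

Take $n=1$, $\Xi=[0,1]^2$ and the inequalities $\xi_1\le x$ and $\xi_2\le x$. Let $\mathbb P_i$ be the Bernoulli distribution with mean $p_i$, and let $\mathcal P$ consist of the couplings of $\mathbb P_1$ and $\mathbb P_2$ that satisfy (7). This set contains $\mathbb P_1\otimes\mathbb P_2$, so $\mathcal D_i=\{\mathbb P_i\}$ and (A2) holds. At $x=0$, every $\mathbb P\in\mathcal P$ satisfies

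$$\mathbb P(V)=p_1+\mathbb P\{\xi_1=0,\ \xi_2=1\}\le p_1+K(1-p_1)p_2.\tag{8}$$

The right-hand side is $p_1+\theta p_2=\epsilon$, whereas $p_1+p_2>\epsilon$. By (4), $0\in Z\setminus Z_B$. $\square$

For instance, when $\epsilon=0.05$, it is enough to admit the couplings with density at most $20/19$ relative to independence. The following example shows that exactness can hold under (A2) even though the Fréchet bound is not sharp over $\mathcal P$.

**Example 1** Let $\epsilon<1/2$ and $K=1/(1-\epsilon)<2$. Build the Bernoulli instance from the proof of Theorem 2(ii) with this $K$ and with $p_1=p_2=1/2$. By Theorem 2(i), $Z=Z_B$. At $x=0$, however, (8) gives $\sup_{\mathbb P\in\mathcal P}\mathbb P(V)\le1/2+K/4<1$, while the right-hand side of (6) equals $1$. So formula (6), through which the proof in [13] passes, fails for this ambiguity set. $\square$

## 4 Conclusion

Under separable ambiguity, exactness of the optimized Bonferroni approximation follows from one explicit mixture of $I+1$ product measures. The mixture only has to push the violation probability above $\epsilon$, which keeps the proof short. For the same reason, it can be chosen with density at most $1/(1-\epsilon)$ relative to the product of its marginals, and this is the smallest density bound that guarantees exactness for all instances. A natural next question is how large the gap between $Z$ and $Z_B$ can be under smaller bounds.
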